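# A Single Convex Basin: Linear Mode Connectivity of Deep Feature-Learning Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Entezari et al. (2022) conjectured that sufficiently wide, independently trained networks are joined by a straight path without a loss barrier once their neurons are permuted. Existing proofs cover one hidden layer, or deep networks whose neurons have independent weights. We prove the conjecture for trained networks of any depth and a common width in the maximal update parametrization, where all layers learn features. The result holds for every fixed training set and number of steps, with arbitrary learning rates, for SGD, momentum and Adam. The runs may share a data order or draw large minibatches independently. Smooth activations need no further condition, and ReLU needs an arbitrarily small noise on the biases. With high probability, every run can be permuted into one deterministic convex set on which all features and outputs are constant up to $\varepsilon$. At width $n$, one can take $\varepsilon=n^{-c/r}$ on $r$ inputs, and $\varepsilon=O((\log\log n/\log n)^{1/d})$ uniformly on the unit ball of $\mathbb R^d$. We also show that a logarithmic rate is unavoidable for feature agreement, and that the hidden weight matrices of two runs remain nearly orthogonal under every permutation.

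## 1. Introduction

Independently trained neural networks can usually be connected by simple curves of low loss (Garipov et al., 2018; Draxler et al., 2018). When a straight segment suffices, the networks are called *linearly mode connected* (Frankle et al., 2020). This property is what allows models to be merged by averaging their weights.

Two runs have no reason to list their neurons in the same order, however, and the segment between them typically crosses a region of high loss. Entezari et al. (2022) conjectured that this is the only obstruction at large width. They asked for a set that contains the output of training with high probability, and a permutation for each of its elements, such that the permuted elements have almost no barrier between them. Experiments support the conjecture (Ainsworth et al., 2023).

Depth has been the obstacle to a proof. Ferbach et al. (2024) settle one hidden layer in the mean-field regime by matching neurons with similar weights. In a deeper layer, the incoming weights of a neuron have dimension equal to the previous width. Their general deep result therefore needs each width to be exponential in the preceding one. It also assumes independent neurons, which training does not preserve.

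This paper proves the conjecture for deep trained networks in the maximal update parametrization ($\mu$P) of Yang and Hu (2021). We compare two weight matrices only through their action on the activations that occur. The resulting defect is convex in the weights, and it can be small even for orthogonal matrices.

**Table 1.** Connectivity guarantees.

| Result | Hidden layers | Networks covered | Path |
|---|---|---|---|
| **This paper** | **any, common width** | **trained in $\mu$P** | **straight** |
| Entezari et al. (2022) | one | random initialization | straight |
| Ferbach et al. (2024) | one | trained, mean-field regime | straight |
| Ferbach et al. (2024) | any, growing widths | independent neurons | straight |
| Zhan et al. (2025) | one | teacher–student minima | straight |
| Shevchenko and Mondelli (2020) | several | trained, mean-field regime | piecewise linear |

The guarantee, compared with earlier ones in Table 1, has four main features.

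- **Feature learning.** No smallness condition is placed on the learning rates or on the movement of the features.
- **One convex basin.** A single permutation per run connects it to all other runs, at every training step, and on the whole convex hull.
- **Finite width.** At every depth, the required width is polynomial in $1/\varepsilon$ on a finite input set and singly exponential on a ball.
- **Computable permutations.** Layerwise activation matching finds suitable permutations.

Section 2 gives notation and related work. Section 3 constructs convex sets on which the network is nearly constant. Section 4 shows that training selects one of them. Section 5 proves two limits on alignment, and Section 6 discusses the scope of the results.

## 2. Preliminaries

### 2.1 Notations

For a scalar, a vector in $\mathbb R^n$ or an $n\times n$ matrix $V$, let $|V|$ be the root mean square of its entries. Put $\langle u,v\rangle=u^\top v/n$. For $S\subset[n]$, the vector $v_S$ equals $v$ on $S$ and zero elsewhere.

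Inputs lie in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. For nonempty $\mathcal X\subset\mathbb B$, let $r(\mathcal X,\tau)$ be the smallest size of a $\tau$-net contained in $\mathcal X$. It is at most $(3/\tau)^d$ for $\tau\le1$.

A network with $L$ hidden layers of width $n$ has parameters $\theta=(W^1,b^1,\dots,W^L,b^L,a)$ and a Lipschitz activation $\phi$. It computes
$$
h^0=x,\qquad z^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\phi(z^\ell),\qquad f_\theta(x)=\langle a,h^L\rangle .
$$
We use the norm
$$
\|\theta\|=\max\Big\{n^{-1/2}\|W^1\|_{\rm op},\ \max_{\ell\ge2}\|W^\ell\|_{\rm op},\ \max_\ell|b^\ell|,\ |a|\Big\}
$$
and the *feature distance*
$$
d_{\mathcal X}(\theta,\theta')=\max\Big\{|a-a'|,\ \sup_{x\in\mathcal X,\ \ell\le L}|z^\ell_\theta(x)-z^\ell_{\theta'}(x)|\Big\}.
$$

A *permutation* $\Pi=(P_1,\dots,P_L)$ replaces $W^\ell,b^\ell,a$ by $P_\ell W^\ell P_{\ell-1}^\top$, $P_\ell b^\ell$, $P_La$, where $P_0=I$. It replaces $z^\ell$ by $P_\ell z^\ell$ and preserves $f_\theta$ and $\|\theta\|$. The *barrier* of a risk $R$ between $\theta$ and $\theta'$ is
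$$
\sup_{0\le t\le1}\big[R((1-t)\theta+t\theta')-(1-t)R(\theta)-tR(\theta')\big].
$$

Constants $C,c>0$ may change from line to line. They depend on $d,L,\phi$ and the quantities declared fixed, and never on $n$, $\mathcal X$ or the accuracy.

### 2.2 Related Work

The closest results are those of Ferbach et al. (2024), who also propagate matching errors through the layers and who relax their width requirement for approximately low-dimensional weights. Kuditipudi et al. (2019) and Shevchenko and Mondelli (2020) obtain piecewise linear paths from dropout stability. Bürgin et al. (2026) study linear connectivity through neuron identifiability.

Several empirical findings anticipate our conclusions. Zhou et al. (2023) observe that hidden features interpolate linearly, and derive this from additivity and commutativity conditions. Ito et al. (2025) find that successful alignment need not bring the weights close. Sharma et al. (2024) formulate *simultaneous* connectivity along training and *strong* connectivity among many runs. We prove both. Activation matching is due to Li et al. (2016), and is used for merging by Singh and Jaggi (2020) and Ainsworth et al. (2023).

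Replacing an entrywise comparison by a convex intertwining defect is a known device in graph matching (Aflalo et al., 2015) and optimal transport (Chung et al., 2026). There the variable is the coupling, whereas here it is the weights. Freezing the activations to decouple the layers goes back at least to Carreira-Perpiñán and Wang (2014).

Yang and Hu (2021) and Yang and Littwin (2023) identify deterministic infinite-width limits of $\mu$P training. We do not invoke their theorems. We prove the finite-width concentration that we need by a cavity argument (Mézard et al., 1987) and Gaussian concentration.

## 3. Convex Cells

### 3.1 The Intertwining Defect

Fix a norm bound $\Lambda$. Call a parameter set *$\varepsilon$-flat on $\mathcal X$* if any two of its elements satisfy
$$
d_{\mathcal X}(\theta,\theta')\le\varepsilon
\quad\text{and}\quad
\sup_{x\in\mathcal X}|f_\theta(x)-f_{\theta'}(x)|\le\varepsilon .
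$$
Balls for $d_{\mathcal X}$ need not be convex. The next definition provides convex substitutes.

**Definition 3.1 (Defect and cell).** Let $\bar\theta$ be a reference network with activations $\bar h^\ell$. The *intertwining defect* of $\theta$ is
$$
\Delta_{\mathcal X}(\theta\mid\bar\theta)=\max\Big\{|a-\bar a|,\ \sup_{x\in\mathcal X,\ \ell\le L}\big|(W^\ell-\bar W^\ell)\bar h^{\ell-1}(x)+b^\ell-\bar b^\ell\big|\Big\}.
$$
The *cell* of radius $\tau$ is $\mathcal K(\bar\theta,\tau)=\{\theta:\|\theta\|\le\Lambda,\ \Delta_{\mathcal X}(\theta\mid\bar\theta)\le\tau\}$.

For a permuted network $\Pi\theta$, the defect tests the relation $W^\ell P_{\ell-1}^\top=P_\ell^\top\bar W^\ell$, with the biases included, on the reference activations only.

**Theorem 3.2 (Convexity and flatness).** If $\|\theta\|,\|\bar\theta\|\le\Lambda$, then
$$
C^{-1}d_{\mathcal X}(\theta,\bar\theta)\le\Delta_{\mathcal X}(\theta\mid\bar\theta)\le C\,d_{\mathcal X}(\theta,\bar\theta).
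$$
The cell $\mathcal K(\bar\theta,\tau)$ is convex and $C\tau$-flat on $\mathcal X$.

*Proof.* See Appendix C.1.

Thus it suffices to match neurons by the functions that they compute. The difficulty of this task is governed by the input set, regardless of the width of the previous layer.

### 3.2 Finitely Many Cells

Matching could still fail if a few neurons carried most of the norm of a layer. We exclude this as follows.

**Definition 3.3 (Spread).** Let $A\ge1$ and $0<\alpha\le1/2$. A vector $v$ is *$(A,\alpha)$-spread* if $|v_S|\le A(\#S/n)^\alpha$ for all $S\subset[n]$.

For example, $n^{-1}\sum_iv_i^4\le A^4$ implies that $v$ is $(A,1/4)$-spread.

**Theorem 3.4 (Width-free covering).** Fix $\Lambda,A,\alpha$. Let $0<\varepsilon\le1/2$ and $r=r(\mathcal X,\varepsilon/C)$. At every width there are at most $\exp(\varepsilon^{-Cr})$ convex sets, each $\varepsilon$-flat on $\mathcal X$, with the following property. If $\|\theta\|\le\Lambda$, and $a$ and all $z^\ell_\theta(x)$ with $x\in\mathcal X$ are $(A,\alpha)$-spread, then a permutation of $\theta$ lies in one of these sets.

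*Proof.* See Appendix C.2.

Theorem 3.4 makes no reference to a training algorithm. We next show that training produces spread vectors and selects a single cell.

## 4. The Single Basin

### 4.1 Training Model

Fix training inputs $x_1,\dots,x_N\in\mathbb B$, losses $\mathcal L_1,\dots,\mathcal L_N:\mathbb R\to\mathbb R$, and a number of steps $K$. A *schedule* $q=(q_0,\dots,q_{K-1})$ is a sequence of probability vectors on $[N]$, where $q_{kj}$ is the share of example $j$ in minibatch $k$.

At initialization all entries are independent. Those of $W^2,\dots,W^L$ are $\mathcal N(0,1/n)$, and the others are $\mathcal N(0,1)$. Training follows
$$
G_k=n\nabla_\theta\sum_jq_{kj}\mathcal L_j(f_{\theta_k}(x_j)),\qquad
\theta_{k+1}=(1-\lambda_k)\theta_k-s\odot Q_k(G_0,\dots,G_k)+\sigma\xi_k. \tag{1}
$$
Here the fixed function $Q_k:\mathbb R^{k+1}\to\mathbb R$ acts entrywise. The scale $s$ is $1/n$ on $W^2,\dots,W^L$ and $1$ elsewhere. The weight decays $\lambda_k\in[0,1)$ and the noise level $\sigma\ge0$ are fixed. The noise $\xi_k$ consists of fresh standard Gaussian vectors $\xi_k^\ell$ on the biases and is zero elsewhere. This is $\mu$P.

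**Assumption 4.1 (Loss and optimizer).** Each $\mathcal L_j'$ and each $Q_k$ is Lipschitz.

This includes the square and logistic losses. It includes SGD, where $Q_k=\eta_kG_k$, as well as momentum. It also includes Adam with $\epsilon_0>0$, whose rule $m/(\sqrt v+\epsilon_0)$ is Lipschitz because $m$ is linear and $\sqrt v$ is a norm on $\mathbb R^{k+1}$.

**Assumption 4.2 (Activation).** The function $\phi$ is Lipschitz. Its left derivative $\phi'$, used in backpropagation, is Lipschitz on $(-\infty,0]$ and on $(0,\infty)$. If $\phi'$ jumps at zero, then $\sigma>0$.

Thus tanh, softplus, SiLU and GELU need no noise, while ReLU is covered for every $\sigma>0$.

The *seed* $\omega$ is the standard Gaussian vector that generates the initialization and the noise. We write $\theta_k(\omega,q)$ for the iterates.

### 4.2 Main Result

**Theorem 4.3 (Single convex basin).** Under Assumptions 4.1 and 4.2, there are constants $\kappa,C\ge1$ for which the following holds. Let $\mathcal X\subset\mathbb B$ be nonempty, let $\bar q$ be a schedule, and let $0<\varepsilon\le1/2$. Suppose that
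$$
n\ge\varepsilon^{-Cr},\qquad r=r(\mathcal X,\varepsilon/\kappa).
$$
Then there are deterministic convex sets $\mathcal K_0,\dots,\mathcal K_K$, each $\varepsilon$-flat on $\mathcal X$, and a set of seeds $\Omega$ with $\mathbb P(\Omega)\ge1-e^{-\sqrt n/2}$. Each $\omega\in\Omega$ has a permutation $\Pi(\omega)$ such that
$$
\Pi(\omega)\,\theta_k(\omega,q)\in\mathcal K_k
\qquad\text{for all }k\le K\text{ and all }q\text{ with }\|q-\bar q\|_\infty\le\varepsilon^C.
$$

*Proof.* See Appendix C.4.

For a finite set $\mathcal X$, such as the training set, and large $n$, we may take $\varepsilon=n^{-c/\#\mathcal X}$. For $\mathcal X=\mathbb B$, we may take $\varepsilon=C(\log\log n/\log n)^{1/d}$. The latter choice controls all test distributions at once.

### 4.3 Connectivity by Activation Matching

Consider $m$ runs, and let $\mathcal Z$ be a smallest $(\varepsilon/\kappa)$-net of $\mathcal X$. To align run $i$ with run $1$, choose $P_\ell$ in each layer to minimize
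$$
\sum_{k=0}^K\Big(\sum_{x\in\mathcal Z}\big|P_\ell z_k^{\ell,(i)}(x)-z_k^{\ell,(1)}(x)\big|^2+\mathbf 1_{\{\ell=L\}}\big|P_\ell a_k^{(i)}-a_k^{(1)}\big|^2\Big). \tag{2}
$$
These are $L$ separate linear assignment problems. Call the resulting permutation $\Pi_i$.

**Corollary 4.4 (Linear mode connectivity).** In the setting of Theorem 4.3, train $m$ networks with independent seeds in one of two ways.

- All runs share a fixed schedule, with any batch size. Put $\gamma=0$.
- Each run draws its own minibatches of $B$ independent uniform examples. Put $\gamma=2KN\exp(-2B\varepsilon^{2C})$.

With probability at least $1-m(e^{-\sqrt n/2}+\gamma)$, the convex hull of $\Pi_1\theta_k^{(1)},\dots,\Pi_m\theta_k^{(m)}$ is $\varepsilon$-flat on $\mathcal X$ for every $k\le K$. In particular, all pairwise barriers are at most $\varepsilon$ for every data distribution with inputs in $\mathcal X$ and every loss that is $1$-Lipschitz in the prediction.

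*Proof.* See Appendix C.4.

The predictions are bounded on this event, so the training losses also have barrier $O(\varepsilon)$ when $\mathcal X$ contains the training inputs.

## 5. Limits of Alignment

The connectivity above does not come from closeness of the weights.

**Theorem 5.1 (Weights remain orthogonal).** Let $n\ge2$ and $2\le\ell\le L$. Let $W,\widetilde W$ be the layer-$\ell$ matrices after $K$ steps of two runs with independent seeds. With probability at least $1-Ce^{-cn}$, all permutation matrices $P,P'$ satisfy
$$
|\langle W,P\widetilde WP'\rangle_F|\le C\sqrt{\frac{\log n}{n}}\,\|W\|_F\|\widetilde W\|_F .
$$

*Proof.* See Appendix C.5.

Averaging two aligned runs therefore halves the squared Frobenius norm of each hidden matrix, up to a vanishing relative error, while changing the features and outputs very little.

Next, the accuracy in Theorem 4.3 cannot be made polynomial in $1/n$ on a continuum of inputs. The obstruction is already present at step zero.

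**Theorem 5.2 (Logarithmic lower bound).** Let $d=1$, $L\ge2$ and $\phi=\mathrm{ReLU}$. For large $n$, two independent initializations satisfy
$$
\min_\Pi d_{\mathbb B}(\theta,\Pi\tilde\theta)\ge c(\log n)^{-3/2}
$$
with probability at least $1-2/n$.

*Proof.* See Appendix C.6.

In this case, the best flatness lies between the orders $(\log n)^{-3/2}$ and $\log\log n/\log n$.

## 6. Discussion

Deep networks trained in $\mu$P occupy a single convex basin up to permutation. The proof has two parts: agreement of features is equivalent, up to constants, to a convex condition on the weights, and independent runs produce nearly the same collection of features.

The result has three limitations. First, the training set, depth and number of steps are fixed before the width grows, and the constants deteriorate very quickly with them. The theorem does not predict the widths needed in practice. Second, independently sampled minibatches must be large, and ReLU requires some bias noise. Third, Theorem 5.2 concerns features, so the loss barrier alone might vanish faster.

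Natural next questions are bounds that are uniform in the step size, and training times that grow with the width.

## Appendix A. Proof Roadmap

Theorems 3.2 and 3.4 are deterministic. They use a layerwise identity and a quantization of spread vectors (Lemma B.2).

The proof of Theorem 4.3 has three stages.

1. A run with spread vectors is stable under small perturbations (Lemma C.1).
2. Stability of the earlier computations forces the next vector to be spread. Induction then covers the whole run (Lemma C.2).
3. Quantization divides the seeds into few classes. Any two classes of non-negligible probability contain nearby seeds, so stability aligns their features (Lemma C.3).

## Appendix B. Useful Lemmas

**Lemma B.1 (Forward bounds).** If $\|\theta\|,\|\theta'\|\le\Lambda$ and $x,x'\in\mathbb B$, then
$$
|h_\theta^\ell(x)|\le C,\qquad
|z_\theta^\ell(x)-z_\theta^\ell(x')|\le C\|x-x'\|_2,\qquad
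\sup_{\mathcal X}|f_\theta-f_{\theta'}|\le Cd_{\mathcal X}(\theta,\theta').
$$
If $\mathcal Z$ is a $\tau$-net of $\mathcal X$, then $d_{\mathcal X}(\theta,\theta')\le d_{\mathcal Z}(\theta,\theta')+C\tau$.

*Proof.* The first two bounds follow by induction on $\ell$, and the second gives the claim about nets. For the third, use $|f_\theta-f_{\theta'}|\le|a-a'|\,|h_\theta^L|+|a'|\,|h_\theta^L-h_{\theta'}^L|$. ∎

**Lemma B.2 (Quantization).** Fix $A,\alpha$ and let $0<\tau\le1/2$. The $n\times D$ tables with $(A,\alpha)$-spread columns can be partitioned into at most $\exp(\tau^{-CD})$ Borel classes. For any two tables in one class, some row permutation $P$ gives $|Pv-v'|\le6\tau$ for all pairs of corresponding columns.

*Proof.* Put $\rho=(\tau/A)^{1/\alpha}$ and $H=A/\sqrt\rho$. A column has $|v|\le A$, so at most $\rho n$ of its entries exceed $H$ in absolute value. Replace those entries by zero, and round the others toward zero to multiples of $\tau$. The result $[v]$ is still $(A,\alpha)$-spread, and
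$$
|v-[v]|\le\tau+A\rho^\alpha=2\tau .
$$

A rounded row takes one of $R\le(2H/\tau+1)^D$ possible values. Let $n_u$ count the rows with value $u$. Classify a table by the integers $\lfloor Rn_u/(\rho n)\rfloor$. There are at most
$$
(1+R/\rho)^R\le\exp(R^2/\rho)\le\exp(\tau^{-CD})
$$
classes.

Within a class, corresponding counts differ by less than $\rho n/R$. We can therefore match equal rounded rows, leaving at most $\rho n$ rows of each table to be matched arbitrarily. This gives $|P[v]-[v']|\le2A\rho^\alpha=2\tau$. Adding the two rounding errors proves the claim. ∎

**Lemma B.3 (Gaussian estimates).**

(a) Two Borel sets of standard Gaussian measure at least $p$ have Euclidean distance at most $2\sqrt{2\log(1/p)}$.

(b) For each nonempty $S\subset[n]$, let $Y_S$ be stochastically dominated by $\chi^2_{\#S}$. With probability at least $1-e^{-\sqrt n}$, all $S$ satisfy $Y_S\le16\sqrt{n\,\#S}$.

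*Proof.* (a) A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $t$, in a given direction, with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 5.6). Apply this to the distance from the first set. The lower tail bounds its mean by $\sqrt{2\log(1/p)}$. The upper tail bounds its infimum on the second set by twice that number.

(b) Write $j=\#S$. We have $\mathbb Ee^{Y_S/4}\le2^{j/2}$. Since $\log y\le\sqrt y$,
$$
\binom nj2^{j/2}\le(4n/j)^j\le e^{2\sqrt{nj}}.
$$
Markov's inequality bounds the total failure probability by $\sum_{j=1}^ne^{-2\sqrt{nj}}\le e^{-\sqrt n}$. No independence between the $Y_S$ is needed. ∎

## Appendix C. Proofs

### C.1 Proof for Theorem 3.2

Put $e^\ell=(W^\ell-\bar W^\ell)\bar h^{\ell-1}+b^\ell-\bar b^\ell$. At every input,
$$
z^\ell-\bar z^\ell=W^\ell(h^{\ell-1}-\bar h^{\ell-1})+e^\ell .
$$
The first term on the right vanishes for $\ell=1$. For $\ell\ge2$, its norm is at most $\Lambda\operatorname{Lip}(\phi)|z^{\ell-1}-\bar z^{\ell-1}|$. Solving for $e^\ell$ gives $\Delta_{\mathcal X}\le Cd_{\mathcal X}$, and induction on $\ell$ gives $d_{\mathcal X}\le C\Delta_{\mathcal X}$.

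For fixed $\bar\theta$, the defect is a seminorm of $\theta-\bar\theta$. The cell is thus an intersection of two convex sets. Its flatness follows from the triangle inequality and Lemma B.1. ∎

### C.2 Proof for Theorem 3.4

Take a smallest $\tau$-net $\mathcal Z$ of $\mathcal X$. For each layer, form the table with columns $z^\ell(x)$, $x\in\mathcal Z$, and append $a$ in layer $L$. Applying Lemma B.2 to each table divides the admissible networks into at most $\exp(L\tau^{-C(\#\mathcal Z+1)})$ classes.

Choose a representative $\bar\theta$ in each nonempty class. Every member has a permutation with $d_{\mathcal Z}(\Pi\theta,\bar\theta)\le6\tau$. By Lemma B.1 and Theorem 3.2, $\Pi\theta$ belongs to a cell $\mathcal K(\bar\theta,C_1\tau)$ that is $C_2\tau$-flat, where $C_2\ge1$. Take $\tau=\varepsilon/C_2$. ∎

### C.3 Stability, Spread and Concentration

**Training as a finite computation.** For $\ell\ge2$, update (1) gives
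$$
W_k^\ell=c_kW_0^\ell+U_k^\ell/n,\qquad c_k=\prod_{i<k}(1-\lambda_i), \tag{3}
$$
where $U_0^\ell=0$ and $U_{k+1}^\ell=(1-\lambda_k)U_k^\ell-Q_k(G_0,\dots,G_k)$ on the corresponding block. Backpropagation computes
$$
p^L=a,\qquad g^\ell=\phi'(z^\ell)\odot p^\ell,\qquad p^{\ell-1}=(W^\ell)^\top g^\ell\quad(\ell\ge2).
$$
The blocks of $G_k$ for $W^\ell,b^\ell,a$ are the sums over $j$ of $q_{kj}\mathcal L_j'(f(x_j))$ times $g^\ell(h^{\ell-1})^\top$, $g^\ell$ and $h^L$, respectively, evaluated at $x_j$. We store $W^1$ and its gradient as $d$ vectors each.

Fix a test input $x\in\mathbb B$. Training, followed by the forward passes at $x$ under $\theta_0,\dots,\theta_K$, produces a list $V_1,\dots,V_T$ of scalars, vectors and $n\times n$ matrices. The length $T$ is a constant. The coordinates of $q$ and $x$ are input scalars. Every other item comes from one of four operations.

1. **Seed vector:** a column of $W_0^1$, or one of $b_0^\ell,a_0,\xi_k^\ell$.
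2. **Seed product:** $Mv$, where $v$ is an earlier vector and $M$ is some $W_0^\ell$, $\ell\ge2$, or its transpose. The matrices $M$ are not items of the list.
3. **Gate:** $\phi'(z)\odot p$, where $z$ is a preactivation at a training input and $p$ is an earlier vector.
4. **Elementary operation:** a fixed Lipschitz function applied entrywise to earlier items of one shape, or one of the bilinear operations
$$
(\text{scalar})\cdot V,\qquad\langle u,v\rangle,\qquad uv^\top,\qquad Uv/n,\qquad U^\top v/n .
$$

In the norm $|\cdot|$, each bilinear result is bounded by the product of the norms of its arguments.

Define $\|\omega\|_*=\max\{\|\theta_0\|,\max_{k,\ell}|\xi_k^\ell|\}$. This is a norm with $\|\omega\|_*\le\|\omega\|_2/\sqrt n$. An $n\times j$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt j+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Hence, for $n\ge d$,
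$$
\mathbb P(\|\omega\|_*>3)\le Ce^{-n/2}. \tag{4}
$$
If $\|\omega\|_*\le3$, induction along the list gives a constant $\Lambda$ such that
$$
|V_t|\le\Lambda\quad\text{and}\quad\|\theta_k\|\le\Lambda
\qquad\text{for all }t,k,q,x. \tag{5}
$$
We use this value of $\Lambda$ from now on.

When $\phi'$ jumps, put $\sigma_0=\min\{1,\sigma\}$. The *gate condition* says that every $z$ used in a gate satisfies
$$
\#\{i:|z_i|\le u\}\le3un/\sigma_0\qquad\text{for all }u\in[n^{-1/4},1]. \tag{6}
$$
When $\phi'$ is continuous, the gate condition is void.

Finally, write $|v|_S=|v_S|$ for a vector. For a matrix $U$, let $|U|_S$ be the larger of the norms obtained by zeroing the rows outside $S$ or the columns outside $S$. This extends Definition 3.3 to matrices. Scalars count as spread.

**Lemma C.1 (Stability).** Fix $A,\alpha$. There are $C,\beta>0$ with the following property. Consider runs $(\omega,q)$ and $(\omega',q')$ with the same test input and with $\|\omega\|_*,\|\omega'\|_*\le3$. Suppose that the first run satisfies the gate condition and that $V_1,\dots,V_t$ are $(A,\alpha)$-spread. Let $\delta\ge n^{-1/2}$ bound

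- $\|q-q'\|_\infty$;
- the differences between corresponding seed vectors;
- $|(M-M')v|$ for each seed product $Mv$ among $V_1,\dots,V_t$.

Then $|V_i-V_i'|\le C\delta^\beta$ for all $i\le t$.

*Proof.* By (5), we may assume $\delta\le1$. We proceed along the list. Suppose that all earlier differences are at most $Ce$, where $e=\delta^\beta$ and $0<\beta\le1$. Then $\delta\le e\le1$.

Input scalars and seed vectors differ by at most $\delta$. Elementary operations preserve the bound $Ce$ by (5). So do seed products, because
$$
|Mv-M'v'|\le|(M-M')v|+3|v-v'|\le Ce .
$$

For a gate, put $u=\sqrt e\in[n^{-1/4},1]$ and
$$
S=\{i:|z_i-z_i'|>u\}\cup\{i:|z_i|\le u\},
$$
omitting the second set if $\phi'$ is continuous. Markov's inequality and (6) give $\#S/n\le Ce^2/u^2+Cu\le Cu$. Outside $S$, the numbers $z_i,z_i'$ lie in a common interval on which $\phi'$ is Lipschitz, so $|\phi'(z_i)-\phi'(z_i')|\le Cu$. Since $\phi'$ is bounded and $p$ is spread,
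$$
|\phi'(z)\odot p-\phi'(z')\odot p'|\le C|p-p'|+Cu|p|+C|p_S|\le Ce^{\alpha/2}.
$$
Replace $\beta$ by $\alpha\beta/2$ and continue. There are at most $T$ such replacements. ∎

The lemma assumes spread and the gate condition for the first run only. We can therefore compare one run with exponentially many modified runs.

**Lemma C.2 (Training produces spread vectors).** There are constants $A,\alpha$ such that the following holds for each fixed $q$ and $x$. With probability at least $1-Ce^{-\sqrt n}$, we have $\|\omega\|_*\le3$, the gate condition holds, and all $V_t$ are $(A,\alpha)$-spread.

*Proof.*

**Step 1: The gate condition.** Suppose that $\phi'$ jumps. A preactivation in layer $\ell$ at time $k$ has the form $w+\sigma'\xi$, where $\xi$ is standard Gaussian and independent of $w$, and $\sigma'\ge\sigma_0$. Here $\xi=b_0^\ell$ for $k=0$, and $\xi=\xi_{k-1}^\ell$ otherwise.

Given $w$, the events $\{|z_i|\le u\}$ are independent and have probability at most $u/\sigma_0$. By Hoeffding's inequality, their frequency exceeds $u/\sigma_0+n^{-1/4}$ with probability at most $e^{-2\sqrt n}$. Take a union bound over the gates and over the grid $u=jn^{-1/4}$, $1\le j\le\lceil n^{1/4}\rceil$. Every $u$ in (6) has a grid point in $[u,2u]$. Thus (6) fails with probability at most $Ce^{-\sqrt n}$.

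**Step 2: Cavity runs.** Consider a seed product $Mv$ and a nonempty $S\subset[n]$. Let $\omega^S$ be the seed obtained by zeroing the rows of $M$ indexed by $S$. Let $v^S$ be the counterpart of $v$ computed from $\omega^S$.

The vector $v^S$ is independent of the deleted rows. Given $v^S$, the coordinates of $Mv^S$ in $S$ are therefore independent $\mathcal N(0,|v^S|^2)$ variables. By Lemma B.3(b), except with probability $e^{-\sqrt n}$,
$$
|(Mv^S)_S|\le4(\#S/n)^{1/4}|v^S|\qquad\text{for all }S. \tag{7}
$$
The same lemma shows that a seed vector is $(4,1/4)$-spread, except with probability $e^{-\sqrt n}$. Intersect these events over the list with the gate condition and with $\|\omega\|_*\le3$. By (4), the intersection has the required probability. The rest of the proof is deterministic.

**Step 3: Induction.** Suppose that $V_1,\dots,V_{t-1}$ are $(A,\alpha)$-spread. Fix a nonempty $S$ and put $\rho=\#S/n$. Seed vectors were handled in Step 2. Gates and elementary operations preserve spread, by (5) and the bounds
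$$
|\phi'(z)\odot p|_S\le C|p|_S,\qquad
|F(V_{i_1},\dots,V_{i_j})|_S\le C\sqrt\rho+C\sum_b|V_{i_b}|_S,
$$
$$
|uv^\top|_S\le|u|_S|v|+|u||v|_S,\qquad
\max\{|Uv/n|_S,\,|U^\top v/n|_S\}\le|U|_S|v| .
$$

It remains to treat $V_t=Mv$. Zeroing rows does not increase an operator norm, so $\|\omega^S\|_*\le3$. Write $M^S$ for the modified matrix. An earlier seed product $Mw$ or $M^\top w$ has discrepancy
$$
(M-M^S)w=(Mw)_S\qquad\text{or}\qquad(M-M^S)^\top w=M^\top w_S .
$$
In the first case $Mw$ is an earlier item, and in the second case $w$ is. Both discrepancies are thus at most $\delta=3A\rho^\alpha$. All other seed products have zero discrepancy.

Since $\delta\ge n^{-1/2}$, Lemma C.1 applies to the first $t-1$ items and gives $|v-v^S|\le C\rho^{\alpha\beta}$. Together with (5) and (7),
$$
|(Mv)_S|\le|(Mv^S)_S|+3|v-v^S|\le4\Lambda\rho^{1/4}+C\rho^{\alpha\beta}.
$$
The constants do not depend on $S$. Hence $V_t$ is spread after increasing $A$ and decreasing $\alpha$. These changes occur at most $T$ times. ∎

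**Lemma C.3 (Concentration up to permutation).** Let $\mathcal Z\subset\mathbb B$ have $r\ge1$ points, let $\bar q$ be a schedule, and let $0<\tau\le1/2$. If $n\ge\tau^{-Cr}$, there are deterministic networks $\bar\theta_0,\dots,\bar\theta_K$ of norm at most $\Lambda$, and a set $\Omega\subset\{\|\omega\|_*\le3\}$ of probability at least $1-e^{-\sqrt n/2}$. Each $\omega\in\Omega$ has a permutation $\Pi$ such that
$$
d_{\mathcal Z}(\Pi\theta_k(\omega,q),\bar\theta_k)\le\tau
\qquad\text{whenever }k\le K\text{ and }\|q-\bar q\|_\infty\le\tau^C .
$$

*Proof.*

**Step 1: Few classes.** Let $\mathcal R$ be the set of seeds for which Lemma C.2 holds with schedule $\bar q$ and every $x\in\mathcal Z$. Then $\mathbb P(\mathcal R)\ge1-Cre^{-\sqrt n}$.

For each layer, form the table with columns $z_k^\ell(x)$, where $k\le K$ and $x\in\mathcal Z$. Append $a_0,\dots,a_K$ in layer $L$. Each table has at most $(K+1)(r+1)$ columns, all spread. Lemma B.2 partitions $\mathcal R$ into at most $\exp(\tau^{-C'r})$ classes. This number is at most $e^{\sqrt n}$ when $C\ge2C'$. Two seeds in the same class give runs that agree within $6\tau$ in $d_{\mathcal Z}$, at all steps, after one permutation.

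Call a class *heavy* if its probability is at least $e^{-2\sqrt n}$, and let $\Omega$ be the union of the heavy classes. The other classes have total probability at most $e^{-\sqrt n}$. Since $n\ge2^{Cr}$, we have $\mathbb P(\Omega)\ge1-e^{-\sqrt n/2}$ for large $C$.

**Step 2: Heavy classes are close.** Fix a heavy class $E_0$ and a seed $\bar\omega\in E_0$. Put $\bar\theta_k=\theta_k(\bar\omega,\bar q)$.

Let $\omega$ belong to a heavy class $E$. By Lemma B.3(a), there are $\omega_1\in E$ and $\omega_2\in E_0$ with $\|\omega_1-\omega_2\|_2\le5n^{1/4}$. Hence $\|\omega_1-\omega_2\|_*\le5n^{-1/4}$. Applying Lemma C.1 for each $x\in\mathcal Z$, with $\delta=C'n^{-1/4}$, gives
$$
d_{\mathcal Z}(\theta_k(\omega_1,\bar q),\theta_k(\omega_2,\bar q))\le C'n^{-\beta/4}.
$$
Applying it with the seed held fixed gives
$$
d_{\mathcal Z}(\theta_k(\omega,q),\theta_k(\omega,\bar q))\le C'\big(\|q-\bar q\|_\infty+n^{-1/2}\big)^\beta .
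$$
Both bounds are at most $\tau$ when $C$ is large.

**Step 3: Composition.** Follow the chain
$$
(\omega,q)\to(\omega,\bar q)\to(\omega_1,\bar q)\to(\omega_2,\bar q)\to(\bar\omega,\bar q).
$$
The second and fourth links each use a permutation, independent of $k$ and $q$, and cost $6\tau$. The other links cost $\tau$ each. The distance $d_{\mathcal Z}$ is unchanged when both arguments are permuted together. Composing the two permutations therefore gives total error $14\tau$. Replace $\tau$ by $\tau/14$ and enlarge $C$. ∎

### C.4 Proof for Theorem 4.3 and Corollary 4.4

Put $\tau=\varepsilon/\kappa$, with $\kappa$ chosen below. Let $\mathcal Z$ be a smallest $\tau$-net of $\mathcal X$, and set
$$
D=(K+1)(r+1),\qquad\tau'=\tau/\sqrt D .
$$
Since $r\le(3/\tau)^d$ and $\varepsilon\le1/2$, we have $\tau'\ge\varepsilon^{C'}$ for a constant $C'$ depending on $\kappa$. For large $C$, the hypotheses of the theorem thus allow us to apply Lemma C.3 with accuracy $\tau'$.

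By Lemma B.1 and Theorem 3.2, there are constants $C_1,C_2$, independent of $\kappa$, such that networks of norm at most $\Lambda$ satisfy
$$
d_{\mathcal Z}(\theta,\bar\theta)\le2\tau\quad\Longrightarrow\quad\theta\in\mathcal K(\bar\theta,C_1\tau), \tag{8}
$$
and this cell is convex and $C_2\tau$-flat on $\mathcal X$. Take $\kappa=\max\{1,C_2\}$ and $\mathcal K_k=\mathcal K(\bar\theta_k,C_1\tau)$. Lemma C.3, (5) and (8) prove the theorem.

For the corollary, let $\bar q$ be the shared schedule in the first case and the uniform schedule in the second. In the second case, Hoeffding's inequality gives $\mathbb P(\|q-\bar q\|_\infty>\varepsilon^C)\le\gamma$. With the stated probability, Lemma C.3 therefore applies to all $m$ runs.

On that event, run $i$ can be permuted to within $2\tau'$ of run $1$ in $d_{\mathcal Z}$, at all steps. The minimum in (2) is thus at most $D(2\tau')^2=4\tau^2$. Every term at the minimizer is at most $4\tau^2$, so
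$$
d_{\mathcal Z}(\Pi_i\theta_k^{(i)},\theta_k^{(1)})\le2\tau .
$$
By (8), all aligned runs lie in the convex, $\varepsilon$-flat cell $\mathcal K(\theta_k^{(1)},C_1\tau)$. For a $1$-Lipschitz loss, any two points of this cell have risks within $\varepsilon$, which bounds the barrier. ∎

### C.5 Proof for Theorem 5.1

Write $W_0,\widetilde W_0$ for the initial matrices. By (3)–(5) and chi-square concentration, with probability at least $1-Ce^{-cn}$,
$$
\|W-c_KW_0\|_F\le\Lambda,\qquad n/2\le\|W_0\|_F^2\le2n,
$$
and the same holds for the second run.

Given $W_0$, the variable $\langle W_0,P\widetilde W_0P'\rangle_F$ is centered Gaussian with variance $\|W_0\|_F^2/n$. When this variance is at most $2$, the variable exceeds $4\sqrt{n\log n}$ in absolute value with probability at most $2n^{-4n}$. There are at most $n^{2n}$ pairs $(P,P')$, so a union bound applies.

The learned parts change the inner product by $O(\sqrt n)$. Hence $|\langle W,P\widetilde WP'\rangle_F|\le C\sqrt{n\log n}$ for all pairs. Since $c_K>0$, both Frobenius norms are at least $c\sqrt n$ for large $n$. Enlarging $C$ covers the remaining widths. ∎

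### C.6 Proof for Theorem 5.2

Let $J=\lceil3\log n\rceil$. Divide $[0,1]$ into $J$ equal intervals, with midpoints $m_j$ and half-length $t=1/(2J)$. For the first network, consider the second differences
$$
u_j=h^1(m_j-t)-2h^1(m_j)+h^1(m_j+t).
$$
A neuron $\mathrm{ReLU}(wx+b)$ contributes $|w|\,(t-|m_j+b/w|)_+$ to $u_j$. The vectors $u_j$ therefore have disjoint supports.

With probability at least $c/J$, a neuron has $1\le w\le2$ and $|m_j+b/w|\le t/2$. Its contribution is then at least $t/2$. By a Chernoff bound,
$$
|u_j|\ge c_0J^{-3/2}\qquad\text{for all }j, \tag{9}
$$
except with probability $Je^{-cn/J}\le1/n$.

Condition on a first layer satisfying (9) and on the entire second network. The corresponding second differences of $z^2$ are $y_j=W^2u_j$. For each neuron $i$, the variables $y_{1,i},\dots,y_{J,i}$ are independent centered Gaussians with variances $|u_j|^2$. Let $\tilde y_j$ be their counterparts in the second network.

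If $d_{\mathbb B}(\theta,\Pi\tilde\theta)\le\varepsilon$, then $|y_j-P_2\tilde y_j|\le4\varepsilon$ for all $j$. Averaging over neurons, some pair $(i,i')$ satisfies
$$
\sum_{j=1}^J(y_{j,i}-\tilde y_{j,i'})^2\le16J\varepsilon^2 .
$$
A ball of radius $R$ in $\mathbb R^J$ has volume at most $(2\pi eR^2/J)^{J/2}$. By (9), the probability of the last inequality for a given pair is at most
$$
\big(4\sqrt e\,\varepsilon J^{3/2}/c_0\big)^J .
$$
For $\varepsilon=c(\log n)^{-3/2}$ with $c$ small, this is at most $e^{-J}\le n^{-3}$. A union bound over the $n^2$ pairs completes the proof. ∎
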